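# SOFTEDGE: The Exact Approximation Threshold for Susceptibility Minimization in Balanced Linear Threshold Networks, under the Unique Games Conjecture

Claude

*Autonomous unpublished manuscript*

## Abstract

The linear threshold model limits the weight that a node receives, but not the weight that it sends. We show that this asymmetry governs how well the susceptibility of a network can be minimized by deleting $k$ edges. Call a network $\kappa$-balanced if its nodes can be given values in $[1,\kappa]$ so that no node directly influences more value than its own. On such networks a randomized polynomial-time algorithm approximates the minimum remaining susceptibility within a factor arbitrarily close to
$$\frac{e+\sqrt\kappa}{e-1}.$$
Under the Unique Games Conjecture, every smaller factor is NP-hard to achieve, for each fixed $\kappa\ge1$. In particular, the threshold is $(e+1)/(e-1)\approx2.164$ when every node sends total weight at most 1. Under the same conjecture, no constant factor is achievable if this limit is raised by any fixed amount. The upper and lower bounds also match when the algorithm may delete any fixed multiple of $k$ edges.

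## 1 Introduction

A network that must withstand a rumor or an infection of unknown origin can be protected in advance by removing some of its links. Khalil, Dilkina and Song [10] measure the exposure of a network $G$ by its *susceptibility* $\sigma(G)$, the sum over all nodes of the expected size of a cascade started there. They ask for $k$ edges $S$ whose deletion minimizes $\sigma(G_S)$. They prove that this objective is supermodular under the linear threshold model, and propose the greedy algorithm CUTTINGEDGE.

The resulting factor $1-1/e$ applies to the susceptibility that is *removed*. For the susceptibility that *remains*, with optimum $\mathrm{OPT}_k$, it gives only
$$\sigma(G_S)\le(1-1/e)\,\mathrm{OPT}_k+\sigma(G)/e.$$
This is weakest when deletion is most useful. On a directed path with $n$ nodes, unit weights and $k=n/2$, the right side has order $n^2$ and the optimum has order $n$.

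Susceptibility sums over all sources and all targets, so it treats the two ends of a cascade alike. The model does not, since it bounds only incoming weight. We therefore ask: *how well can the remaining susceptibility be approximated when outgoing weight is limited too?*

Call $G$ **$\kappa$-balanced** if there is $\pi:V\to[1,\kappa]$ with
$$\sum_v w(u,v)\,\pi(v)\le\pi(u)\qquad\text{for all }u.\tag{1}$$
Thus 1-balanced means that every node sends total weight at most 1. For an algorithm that deletes $\beta k$ edges and is compared with $\mathrm{OPT}_k$, the answer is
$$\rho(\kappa,\beta)=1+\frac{1+\sqrt\kappa}{e^\beta-1}.$$
Our algorithm attains this ratio up to a factor $1+\varepsilon$, without knowing $\pi$ or $\kappa$ (Theorem 5). Under the Unique Games Conjecture (UGC), improving on it is NP-hard for every fixed $\kappa\ge1$ and $\beta>0$ (Theorem 8).

Both the balance and the sum over sources are needed. Under the UGC, every constant ratio is NP-hard if nodes may send weight $1+\alpha$, for any fixed $\alpha>0$. The same holds for the influence of one given source in a 1-balanced network (Theorem 9).

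We also show that CUTTINGEDGE itself, with exact marginal gains, has ratio below $4.09$ on 1-balanced networks. For symmetric weights, with both directions of a link deleted together, its ratio is below $2.55$ and that of our algorithm is $e/(e-1)+\varepsilon$. We do not claim that these last three bounds are tight.

**Related Work:** Later guarantees for deletion under the linear threshold model [11, 21] also concern the decrease in influence. Those for intercepting a Markov chain [8] concern the analogous capture probability. Chen [4] stresses the difference between decreased and remaining spread under the independent cascade model.

The best earlier guarantee we know for the remaining susceptibility is bicriteria. The analysis of Liberty and Sviridenko [15], used for hitting times in [1], reaches $(1+\varepsilon)\mathrm{OPT}_k$ with $O(k\log(n/\varepsilon))$ deletions. On $\kappa$-balanced networks we replace $n$ by $1+\sqrt\kappa$, and we obtain a guarantee with no extra deletions. On the hardness side, seed selection under the linear threshold model is APX-hard [20], even on acyclic graphs [16]. We know of no published tight ratio for susceptibility minimization.

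Our algorithm combines the Poisson rounding of Dughmi, Roughgarden and Yan [7] with pipage rounding [2]. The new ingredient in its analysis is a path inequality, Theorem 3. Our reduction uses the standard decoding of [13] and the invariance principle [17]. Dictatorship tests that shift coordinates were used for deletion and cut problems by Svensson [22] and Lee [14]. Our soundness proof borrows two further ideas: a fine absorbing set acts like a killing rate [5], and the reciprocal of a solution is a useful test function [6].

## 2 Cascade Models

An *influence graph* $G=(V,E,w)$ has $n$ nodes, $m$ directed edges and positive rational edge weights with $\sum_u w(u,v)\le1$ for each $v$. In the linear threshold model, each node draws an independent uniform threshold in $[0,1]$. It becomes active once the weight from its active in-neighbors reaches that threshold.

Let $\sigma(a,G)$ be the expected final number of active nodes when $a$ is the only source, and let $\sigma(G)=\sum_a\sigma(a,G)$. The graph $G_S$ results from deleting $S\subseteq E$ and leaving the other weights unchanged. Put $\mathrm{OPT}_k=\min_{|S|\le k}\sigma(G_S)$.

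In a *live-edge graph*, each node $v$ independently keeps at most one incoming edge, choosing $(u,v)$ with probability $w(u,v)$. A cascade has the same law as the set reachable from its source in this graph [9]. All paths below are simple. The weight $w(P)$ of a path is the product of its edge weights, and a single node is a path of weight 1. A live-edge graph has at most one path between each ordered pair of nodes, which gives a known formula.

**Proposition 1** ([9, 3]) *$\sigma(a,G)$ is the total weight of the paths starting at $a$. Hence $\sigma(G)=\sum_Pw(P)$ and $n\le\sigma(G)\le n^2$.*

The *parent walk* steps from $v$ to $u$ with probability $w(u,v)$, and stops with the remaining probability. So $w(P)$ is the probability that the walk, started at the last node of $P$, begins by retracing $P$.

Call $G$ **$\kappa$-reversible** if some $\pi:V\to[1,\kappa]$ satisfies $w(u,v)\pi(v)=w(v,u)\pi(u)$ for all $u,v$. This implies (1). In statements about reversible graphs we delete *links*, meaning pairs of opposite edges. A link counts as one deletion, also in $\mathrm{OPT}_k$. A path uses at most one edge of each link. Deleting edges preserves balance, and deleting links preserves reversibility.

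For example, an undirected graph without isolated nodes and with weights $w(u,v)=1/\deg v$ is $\kappa$-reversible, where $\kappa$ is the ratio of its largest to its smallest degree. An acyclic graph satisfies (1) with $\pi(a)=\sigma(a,G)$, so there $\kappa$ may be taken to be the largest influence of a single node.

## 3 Deleting edges

For $S\subseteq E$, let $Z_j(S)$ be the total weight of the paths of $G$ that contain exactly $j$ edges of $S$. Then $Z_0(S)=\sigma(G_S)$. We show that in a balanced graph no $Z_j$ can be much larger than $Z_0$. Throughout, $r=\sqrt\kappa$.

Consider a finite sequence $B$ of nodes in which position $s$ has a mass $\mu_s\in[r^{-2},1]$. An interval $[s,t]$ with $s\le t$ is *simple* if no node repeats in it. Its *score* is $\mu_s$. Let $z(B)$ be the total score of the simple intervals.

**Proposition 2** *If $\ell$ is the number of positions in the longest simple prefix of $B$, and $M$ is the total mass of its longest simple suffix, then*
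$$rM^2+\ell^2/r\le2(1+r)\,z(B).$$

**Proof** By continuity we may assume $r>1$. For $\mu\le\mu'$ in $[r^{-2},1]$, expanding both sides verifies
$$(r-1)\Big[(1+r)\mu-r\mu\mu'-\frac1r\Big]=\frac{(r\mu-1)(r\mu'-1)}r+(r^2\mu-1)(1-\mu').$$
The last term is nonnegative. Let $O$ be the overlap of the prefix and the suffix, which may be empty. Sum the identity over all ordered pairs $(s,t)\in O^2$, with $\mu=\min(\mu_s,\mu_t)$ and $\mu'=\max(\mu_s,\mu_t)$. The first terms on the right sum to a square divided by $r$. Hence
$$r\Big(\sum_{s\in O}\mu_s\Big)^2+\frac{|O|^2}r\le(1+r)\sum_{s,t\in O}\min(\mu_s,\mu_t)\le2(1+r)\,z(O).$$

Now grow one copy of $O$ leftwards into the prefix, and another rightwards into the suffix, one position at a time. If $O$ is empty, begin at the right end of the prefix and the left end of the suffix.

When position $s$ joins the first copy and brings its length to $\lambda$, the term $\ell^2/r$ grows by at most $2\lambda/r$. The new intervals of that copy have total score $\lambda\mu_s\ge\lambda/r^2$.

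When position $t$ joins the second copy and brings its mass to $\nu$, the term $rM^2$ grows by at most $2r\nu\mu_t\le2r\nu$. The new intervals of that copy have total score $\nu$.

In both cases the growth is at most $2(1+r)$ times the new score. No interval is counted twice, because those of the first kind start outside the suffix and those of the second kind lie inside it. ■

**Theorem 3** *If $G$ is $\kappa$-balanced, then $Z_j(S)\le(1+\sqrt\kappa)\,Z_0(S)$ for every $S\subseteq E$ and $j\ge1$.*

**Proof** We first make the parent walk stationary. Add a state $*$ that the walk enters when it would stop. Put
$$d(u)=\pi(u)-\sum_vw(u,v)\pi(v)\ge0,\qquad\pi(*)=\sum_ud(u).$$
From $*$, move to $u$ with probability $d(u)/\pi(*)$. The flow into $*$ is $\sum_v\pi(v)\big(1-\sum_uw(u,v)\big)=\pi(*)$, so $\pi$ is invariant. If $\pi(*)=0$, omit this state. Let $|\pi|$ denote the total mass of $\pi$.

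Run the stationary chain $Y_1,\dots,Y_T$, and give each position with $Y_s\in V$ the mass $\mu_s=1/\pi(Y_s)$. Let $z_j$ be the total score of the simple intervals that avoid $*$ and traverse exactly $j$ edges of $S$. Each path $P$ contributes $w(P)/|\pi|$ in expectation at every position where it fits. Therefore $\mathbb Ez_j/T\to Z_j(S)/|\pi|$ as $T\to\infty$. It suffices to prove $z_j\le(1+r)z_0$ for every trajectory.

Consider each maximal stretch without $*$ separately. Cut it at the steps that traverse $S$, obtaining blocks $B_1,B_2,\dots$ with parameters $\ell_i,M_i$ as in Proposition 2. An interval counted by $z_j$ starts in the longest simple suffix of some $B_i$ and ends in the longest simple prefix of $B_{i+j}$. The stretch thus contributes at most
$$\sum_iM_i\ell_{i+j}\le\frac12\sum_i\Big(rM_i^2+\frac{\ell_i^2}r\Big)\le(1+r)\sum_iz(B_i).$$
The last sum is its contribution to $z_0$. ■

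**Theorem 4** *If $G$ is $\kappa$-reversible and $S$ is a set of links, then $Z_j(S)\le\sqrt\kappa\,Z_0(S)$ for every $j\ge1$.*

**Proof** The function $c(u,v)=w(u,v)\pi(v)$ is symmetric. Let $c'$ be its restriction to $E\setminus S$, and put $d(v)=\sum_{u:(u,v)\in S}c(u,v)$. Since $\sum_uc'(u,v)\le\pi(v)-d(v)$, every real vector $y$ satisfies
$$\sum_vd(v)y(v)^2\le\sum_v\pi(v)y(v)^2-\sum_{u,v}c'(u,v)y(u)y(v).\tag{2}$$

Let $h(v)$ be the weight of the paths of $G_S$ ending at $v$, and let $h'(v)=\sigma(v,G_S)/\pi(v)$. Removing the last or the first edge of a path gives
$$\pi(v)h(v)\le\pi(v)+\sum_uc'(u,v)h(u),\qquad\pi(v)h'(v)\le1+\sum_uc'(u,v)h'(u).$$
By (2), $\sum dh^2\le\sum\pi h\le\kappa Z_0$ and $\sum dh'^2\le\sum h'\le Z_0$.

Let $A(u,v)$ be $\pi(v)$ times the weight of the paths from $u$ to $v$ that have exactly $j$ edges in $S$, including their first and last edges. Reversibility makes $A$ symmetric. For fixed $v$, these paths describe disjoint events for the parent walk from $v$, and in each event the first step uses $S$. So $\sum_uA(u,v)\le d(v)$.

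Split each path counted by $Z_j$ before its first edge in $S$ and after its last. Cauchy–Schwarz then gives
$$Z_j\le\sum_{u,v}h(u)A(u,v)h'(v)\le\Big(\sum dh^2\Big)^{1/2}\Big(\sum dh'^2\Big)^{1/2}\le\sqrt\kappa\,Z_0.\qquad■$$

### Convex approximation algorithm

If each edge $g$ is deleted independently with probability $1-e^{-x_g}$, the expected susceptibility is convex in $x$. Theorems 3 and 4 bound the cost of this soft form of deletion.

> **Algorithm 1: SOFTEDGE**
>
> **Input:** $G$, a budget $k'\le m$, and $\varepsilon\in(0,1)$. **Output:** a set $S$ of $k'$ edges.
>
> 1. Sample $\lceil3n(m+3)/\varepsilon^2\rceil$ live-edge graphs. Let $\hat w(P)$ be the fraction that contain $P$.
> 2. Minimize $\Psi(x)=\sum_P\hat w(P)\exp\big(-\sum_{g\in P}x_g\big)$ over $x\ge0$ with $\sum x_g\le k'$, to additive error $\varepsilon n$.
> 3. Set $y_g=\min(1,x_g)$, and raise coordinates within $[0,1]$ until $\sum y_g=k'$.
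> 4. While two coordinates are fractional, shift mass between them until one is integral. Use the direction that gives the smaller value of $\Gamma(y)=\sum_P\hat w(P)\prod_{g\in P}(1-y_g)$.
> 5. Return $S=\{g:y_g=1\}$.

**Theorem 5** *Let $k,k'\ge1$ and $\beta=k'/k$. On a $\kappa$-balanced graph, SOFTEDGE runs in time polynomial in the input size and $1/\varepsilon$. For $\varepsilon\le1/2$, with probability at least $0.9$,*
$$\sigma(G_S)\le(1+6\varepsilon)\Big(1+\frac{1+\sqrt\kappa}{e^\beta-1}\Big)\mathrm{OPT}_k.$$
*For link deletion in a $\kappa$-reversible graph, $1+\sqrt\kappa$ can be replaced by $\sqrt\kappa$.*

**Proof** Each sample contains at most $n^2$ paths, so all sums have polynomially many terms. The function $\Psi$ is convex, with partial derivatives at most $n^2$ in absolute value. Projected gradient descent therefore performs Step 2 in polynomial time.

For a fixed set $A\subseteq E$, the value $\Gamma(\mathbf 1_A)$ is an average of independent variables in $[n,n^2]$ with mean $\sigma(G_A)$. By the Chernoff bound and a union bound, with probability at least $1-2^{m+1}e^{-m-3}\ge0.9$, all these averages are within a factor $1\pm\varepsilon$ of their means. Assume this event.

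We have $1-y_g\le e^{-x_g}$, so $\Gamma(y)\le\Psi(x)$ after Step 3. The function $\Gamma$ is concave along each line used in Step 4, so that step never increases it. Hence $(1-\varepsilon)\sigma(G_S)\le\Psi(x)$.

Let $O$ attain $\mathrm{OPT}_k$. The vector $\beta\mathbf 1_O$ is feasible. Its value is the expectation of $\Gamma(\mathbf 1_A)$ when $A$ contains each edge of $O$ independently with probability $1-e^{-\beta}$. By Theorem 3,
$$\Psi(\beta\mathbf 1_O)\le(1+\varepsilon)\sum_{j\ge0}e^{-\beta j}Z_j(O)\le(1+\varepsilon)\,\rho(\kappa,\beta)\,\mathrm{OPT}_k.$$
The claim follows from $n\le\mathrm{OPT}_k$ and $(1+2\varepsilon)/(1-\varepsilon)\le1+6\varepsilon$. For links, use one variable per link and apply Theorem 4. ■

### Greedy approximation algorithm

CUTTINGEDGE [10] repeatedly deletes the edge that lowers the susceptibility most.

**Theorem 6** *Let $c=1+\sqrt\kappa$ for a $\kappa$-balanced graph, or $c=\sqrt\kappa$ for link deletion in a $\kappa$-reversible graph. After $\beta k$ steps with exact marginal gains, CUTTINGEDGE leaves susceptibility at most $\big(1+c/(e^{\beta/2}-1)\big)\mathrm{OPT}_k$.*

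**Proof** Let $A$ be the current set and write $\sigma(G_A)=(1+y)\mathrm{OPT}_k$. We are done if $y$ ever becomes nonpositive. Let $O$ be optimal, and let $z_j=Z_j(O\setminus A)/\mathrm{OPT}_k$, computed in $G_A$. Then $z_0\le1$, so $z_j\le c$ for $j\ge1$ and $\sum_{j\ge1}z_j\ge y$.

Spread the mass $z_j$ uniformly over $[j-1,j]$. A measure on $[0,\infty)$ with density at most $c$ and mass at least $y$ has first moment at least $y^2/(2c)$. Thus
$$\sum_jjz_j\ge\frac{y^2}{2c}+\frac y2.$$
The left side is the sum of the marginal gains of the elements of $O\setminus A$, divided by $\mathrm{OPT}_k$. So the next step lowers $y$ by at least $y(y+c)/(2ck)$.

The function $\ln(1+c/y)$ is positive and convex, with derivative $-c/(y(y+c))$. It therefore rises by at least $1/(2k)$ per step, and ends at a value of at least $\beta/2$. ■

## 4 Hardness Results

A *Unique Games instance* is a regular loopless multigraph on a set $U$, with a permutation $\Pi_{vv'}=\Pi_{v'v}^{-1}$ of $[R]$ on each edge. A labeling $U\to[R]$ satisfies an edge if $\Pi_{vv'}$ maps the label of $v$ to that of $v'$. The *value* is the largest satisfiable fraction of edges.

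We use the UGC [12] in its standard regular form: for every $\delta>0$ there is $R$ for which it is NP-hard to distinguish value at least $1-\delta$ from value at most $\delta$. A proof of the conjecture was announced in [19]. Given that result, the theorems of this section are unconditional NP-hardness statements.

The reduction is built from *gates*. A gate is a piece of an influence graph that the parent walk enters according to a prescribed law and eventually exits, possibly at once. Some of its edges are marked *cheap*.

**Proposition 7** *For all $\varepsilon\in(0,1)$ and $B>0$ there are $c,\delta>0$ with the following property. Fix $R$, $\theta>0$ and a positive integer $N_0$. From a Unique Games instance with alphabet $[R]$, one can construct in polynomial time a multiple $N$ of $N_0$ and a gate such that:*

1. *The gate has at most $cN$ nodes, each visited $1/N$ times in expectation. From any node, the expected time to exit is at most $c$.*
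2. *The entrance probability of each node, the weight of each non-cheap edge, and the probability of repeating a node are all at most $\theta$.*
3. *If the value is at least $1-\delta$, some set of $N$ cheap edges is avoided with probability at most $\varepsilon$.*
4. *If the value is at most $\delta$, every set of $bN$ cheap edges with $b\le B$ is avoided with probability at least $e^{-b-\varepsilon}$.*

The proof is in the Appendix. We now arrange gates so that Theorem 3 is nearly an equality.

**Theorem 8** *Assume the UGC, and fix $\kappa\ge1$ and $\beta,\eta>0$. Given a $\kappa$-balanced graph and numbers $k,t$, it is NP-hard to distinguish*
$$\mathrm{OPT}_k\le t\qquad\text{from}\qquad\mathrm{OPT}_{\lfloor\beta k\rfloor}\ge(\rho(\kappa,\beta)-\eta)\,t.$$

Susceptibility can be estimated by sampling. So under the UGC, the ratio in Theorem 5 for balanced graphs is optimal unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

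**Proof** By continuity of $\rho$, we may decrease $\kappa$ slightly and assume that $r=\sqrt\kappa$ is rational. We choose constants in the order $J,\varepsilon,\ell,\theta$, with $J$, $\ell$ and $r\ell$ integers. Take a gate with $B=\beta J$, choosing $N_0$ so that $N/\kappa$ is an integer and $\kappa/N\le\theta$.

*Construction.* We describe the graph through its parent walk. A *corridor* consists of $r\ell$ narrow layers of $N/\kappa$ nodes, followed by $\ell$ wide layers of $N$ nodes. The walk moves from each layer to a uniform node of the next. Take corridors $0,\dots,J$, and place gate $i$, a copy of our gate, between corridors $i-1$ and $i$. On exiting a gate, the walk moves to a uniform node in the first layer of the next corridor. It stops at the end of corridor $J$. Set $k=JN$.

Start the walk uniformly in the very first layer, and let $\pi(v)$ be $N$ times the expected number of visits to $v$. Then $\pi$ satisfies (1). It equals $\kappa$ on narrow layers and 1 elsewhere, so the graph is $\kappa$-balanced.

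*The susceptibility.* Put $A=N\ell^2(1+1/r)$. The paths within one corridor have total weight
$$\frac N{r^2}\Big(\frac{(r\ell)^2}2+r\ell\cdot\ell\Big)+\frac{N\ell^2}2+O(N\ell)=A+O(N\ell).$$
A corridor has $N\ell(1+1/r)$ nodes and $(1+r)\ell$ layers. So the walks from one corridor to any given later one have total weight $(1+r)A$. By property 1, paths with an endpoint in a gate have total weight $O(N\ell)$. Implied constants depend only on $\kappa,\beta,J,c$.

Let $|S|\le\max(1,\beta)k$, and start the walk uniformly in any layer. It uses a given non-cheap edge with probability at most $\kappa\theta/N$. Hence, with probability $1-O(\theta)$, it neither repeats a node nor uses a non-cheap edge of $S$.

Let $p_i$ be the probability of avoiding the cheap edges of $S$ in gate $i$. Passages through different gates are independent, so Proposition 1 gives
$$\frac{\sigma(G_S)}A=J+1+(1+r)\sum_{0\le i<i'\le J}p_{i+1}\cdots p_{i'}+O(1/\ell+\theta).\tag{3}$$

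*Value at least $1-\delta$.* Delete the $N$ edges of property 3 in every gate. The main term of (3), divided by $J+1$, is at most $1+(1+r)\varepsilon/(1-\varepsilon)$.

*Value at most $\delta$.* Let $|S|\le\beta k$, with $b_iN$ cheap edges in gate $i$. Then $\sum b_i\le\beta J$ and $p_i\ge e^{-b_i-\varepsilon}$. There are $J+1-j$ windows of $j$ consecutive gates, and each gate lies in at most $j$ of them. By Jensen's inequality, the main term of (3), divided by $J+1$, is at least
$$1+(1+r)\sum_{j=1}^J\frac{J+1-j}{J+1}\exp\Big(-\frac{j\beta J}{J+1-j}-j\varepsilon\Big).$$
At $\varepsilon=0$, this tends to $1+(1+r)\sum_{j\ge1}e^{-\beta j}=\rho(\kappa,\beta)$ as $J\to\infty$. Taking $J$ large, then $\varepsilon$ small, $\ell$ large and $\theta$ small gives the claimed gap. ■

**Theorem 9** *Under the UGC, each of the following is NP-hard to approximate within any constant factor:*

*(a) $\mathrm{OPT}_k$ on graphs in which every node sends total weight at most $1+\alpha$, for any fixed $\alpha>0$;*

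*(b) $\min_{|S|\le k}\sigma(a,G_S)$ for a given source $a$ in a 1-balanced graph.*

**Proof** (a) We may take $\alpha$ rational. Use the preceding reduction with $\beta=1$ and $\kappa=(1+\alpha)^{2t}$, for a large fixed integer $t$. Begin each corridor with $2t$ extra layers of sizes $N,N/(1+\alpha),\dots,N/(1+\alpha)^{2t-1}$. These are integers for a suitable $N_0$, and (3) still holds.

Now $\pi(u)\le(1+\alpha)\pi(v)$ whenever $w(u,v)>0$. With (1), this gives $\sum_vw(u,v)\le1+\alpha$. The gap $\rho(\kappa,1)$ is unbounded in $t$.

(b) Let the walk pass through $N^2$ layers of $N$ nodes, then one gate with $B=1$, then one layer of $N^2$ nodes. From there it moves to $a$ with probability $N^{-2}$ and otherwise stops. Every node sends weight at most 1. For gate nodes this follows from property 1, since they and all their predecessors in the walk are visited $1/N$ times in expectation.

Take $k=N$ and $N\ge1/\theta$. Targets outside the first $N^2$ layers contribute $O(1)$ to $\sigma(a,G_S)$. Arguing as for (3), the minimum is at most $\varepsilon N+O(1)$ in one case, and at least $(e^{-1-\varepsilon}-O(\theta))N$ in the other. Take $\varepsilon$ and then $\theta$ small. ■

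## 5 Conclusion

On $\kappa$-balanced linear threshold networks, and under the UGC, the approximation threshold for susceptibility minimization is $(e+\sqrt\kappa)/(e-1)$. It is attained by convex optimization followed by rounding. The optimal ratio for link deletion in reversible networks remains open, as does the exact worst-case ratio of the greedy algorithm on balanced networks.

## References

[1] F. Adriaens, H. Wang, and A. Gionis. Minimizing hitting time between disparate groups with shortcut edges. arXiv:2306.03571, 2023.

[2] A. Ageev and M. Sviridenko. Pipage rounding: a new method of constructing algorithms with proven performance guarantee. *Journal of Combinatorial Optimization*, 8:307–328, 2004.

[3] W. Chen, Y. Yuan, and L. Zhang. Scalable influence maximization in social networks under the linear threshold model. In *ICDM*, 2010.

[4] X. Chen. Influence minimization made simple. arXiv:2612.45067.

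[5] D. Cioranescu and F. Murat. A strange term coming from nowhere. In *Topics in the Mathematical Modelling of Composite Materials*, Birkhäuser, 1997.

[6] M. Donsker and S. R. S. Varadhan. On a variational formula for the principal eigenvalue for operators with maximum principle. *PNAS*, 72:780–783, 1975.

[7] S. Dughmi, T. Roughgarden, and Q. Yan. From convex optimization to randomized mechanisms: toward optimal combinatorial auctions. In *STOC*, 2011.

[8] A. Gutfraind, A. Hagberg, and F. Pan. Optimal interdiction of unreactive Markovian evaders. arXiv:0903.0173, 2009.

[9] D. Kempe, J. Kleinberg, and É. Tardos. Maximizing the spread of influence through a social network. In *KDD*, 2003.

[10] E. Khalil, B. Dilkina, and L. Song. CuttingEdge: influence minimization in networks. Workshop paper, 2013.

[11] E. Khalil, B. Dilkina, and L. Song. Scalable diffusion-aware optimization of network topology. In *KDD*, 2014.

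[12] S. Khot. On the power of unique 2-prover 1-round games. In *STOC*, 2002.

[13] S. Khot, G. Kindler, E. Mossel, and R. O'Donnell. Optimal inapproximability results for MAX-CUT and other 2-variable CSPs? *SIAM Journal on Computing*, 37:319–357, 2007.

[14] E. Lee. Improved hardness for cut, interdiction, and firefighter problems. In *ICALP*, 2017.

[15] E. Liberty and M. Sviridenko. Greedy minimization of weakly supermodular set functions. In *APPROX*, 2017.

[16] P. Liu and B. Tao. Algorithms and complexity of influence maximization on directed acyclic graphs. arXiv:2606.00585, 2026.

[17] E. Mossel, R. O'Donnell, and K. Oleszkiewicz. Noise stability of functions with low influences: invariance and optimality. *Annals of Mathematics*, 171:295–341, 2010.

[18] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[19] OpenAI. The Unique Games Theorem. Preprint, github.com/openai/math, September 2026.

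[20] G. Schoenebeck and B. Tao. Influence maximization on undirected graphs: toward closing the $(1-1/e)$ gap. *ACM Transactions on Economics and Computation*, 8(4), 2020.

[21] L. Sun, X. Rui, and W. Chen. Scalable adversarial attack algorithms on influence maximization. arXiv:2209.00892, 2022.

[22] O. Svensson. Hardness of vertex deletion and project scheduling. *Theory of Computing*, 9:759–781, 2013.

## Appendix

We prove Proposition 7. We use the usual decomposition of functions on a product space by degree, and the coordinate influences $\mathrm{Inf}_i(h)=\mathbb E\,\mathrm{Var}_{x_i}h$; see [18]. We write $\mathrm{Inf}_i^{\le D}$ for the influence of the part of degree at most $D$.

The invariance principle for smooth test functions [17, Theorem 3.18], together with the Gaussian bound $\mathbb EW^4\le9^D(\mathbb EW^2)^2$ in degree $D$, gives the following.

**Fact.** *For every finite probability space $\Omega$, integer $D$ and $t,\gamma>0$, there is $\tau>0$ such that the following holds for all $R$. If $W:\Omega^R\to\mathbb R$ has degree at most $D$, $\mathbb EW^2\le1$, and all influences at most $\tau$, then*
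$$\Pr[|W|>t]\le9^D(2/t)^4(\mathbb EW^2)^2+\gamma.$$

### Constructing the gate

Fix integers $q,L\ge2$, and give $\mathcal X=U\times\mathbb Z_q^R$ the uniform measure. We use four random moves on states $z=(v,x)$, and identify each with its Markov operator.

- $C$ adds to $x$ a vector $\xi$ of independent Bernoulli$(1/L)$ coordinates. We write the result as $z+\xi$.
- $T$ resamples each coordinate of $x$ uniformly, independently with probability $1/(q^2L)$.
- $H_0$ follows a random edge $vv'$ and moves coordinate $i$ to position $\Pi_{vv'}(i)$. Put $H=H_0^2$.
- $\hat H$ applies $H^{Y^2}$, where $Y\in[L]$ is random with $\Pr[Y\ge j]=1/j$ for $j\le L$.

All of them preserve the uniform measure. Put $Q=CT\hat H$.

A *tag* is an element of $\Sigma=[L]^R\times[N_1]$, where $N_1$ is a large multiple of $N_0$. It determines $\xi$ by setting $\xi_i=1$ exactly when its $i$th entry is 1. Put $N=|\mathcal X||\Sigma|/L$.

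The gate has $q$ stages, each containing two copies of $\mathcal X\times\Sigma$. The walker enters stage 1 with a uniform state $z$ and repeats the following.

- With probability $1/(L+1)$, it passes to the next stage, keeping its state. After stage $q$ it exits.
- Otherwise it makes a *round*. It draws a fresh uniform tag and visits $(z,\text{tag})$ in the first copy. It steps along a cheap edge of weight 1 to $(z+\xi,\text{tag})$ in the second copy. It then applies $T$ and $\hat H$ to the state $z+\xi$.

All random choices between consecutive visited nodes are merged into one step of the parent walk. For fixed parameters, the construction takes polynomial time.

The number of rounds in a stage is geometric, with mean $L$ and variance $L(L+1)$. The state is uniform in every round. This gives property 1 with $c=2qL+2$.

Each entrance step or non-cheap step to a gate node draws a fresh tag, so it has probability at most $1/N_1$. A repeated node requires a repeated tag, which has probability at most $\mathbb E[(\text{number of rounds})^2]/N_1$. This gives property 2 for large $N_1$.

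### Completeness

Take a labeling that satisfies a $1-\delta$ fraction of the edges. In each stage, select the cheap edges at nodes $((v,x),\text{tag})$ of the first copy with $x_i=0$ and $\xi_i=1$, where $i$ is the label of $v$. This selects $q|\mathcal X||\Sigma|/(qL)=N$ edges.

Follow the coordinate named by the label of the current vertex. It is ever resampled with probability at most $1/q$. The walk crosses a violated constraint with probability at most $2qL^3\delta$. Outside these events, the coordinate changes only through $\xi$.

Its number $X$ of increments has mean $q$ and variance $2q$, and is independent of its uniform initial value. These increments fail to carry it from 0 to 1 with probability $\mathbb E(1-X/q)_+\le\sqrt{2/q}$. So property 3 holds once
$$\sqrt{2/q}+1/q\le\varepsilon/2\qquad\text{and}\qquad\delta\le\varepsilon/(4qL^3).\tag{4}$$

### Soundness

Put $\mathcal L=L(I-Q)$ and $K=3q^2$. For a real function $g$, put
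$$\mathcal E(g)=\langle g,\mathcal Lg\rangle=\tfrac L2\,\mathbb E\big(g(z)-g(z')\big)^2,$$
where $z\to z'$ is a stationary step of $Q$. Norms are in $L^2(\mathcal X)$. Degrees refer to the variable $x$.

**Proposition 10** *For real functions $g,h$ and integers $n\ge0$ and $n_1>n_2>\dots\ge0$:*

*(i) $|\langle g,\mathcal Lh\rangle|\le K\sqrt{\mathcal E(g)\mathcal E(h)}$;*

*(ii) $\mathcal E(Q^ng)\le\mathcal E(g)$ and $\|g-Q^ng\|^2\le2K(n/L)\,\mathcal E(g)$;*

*(iii) $\sum_i\mathcal E(Q^{n_i}g-Q^{n_{i+1}}g)\le K^2\mathcal E(g)$.*

**Proof** The operators $C$ and $T$ are convolutions that commute with coordinate permutations, and $H_0$ is self-adjoint. So they are commuting normal operators and share an orthonormal eigenbasis.

A nontrivial character of one coordinate has a $CT$-eigenvalue $\zeta$ with $|1-\zeta|\le3/L$ and $1-|\zeta|\ge1/(q^2L)$. Hence
$$|1-\zeta|\le K(1-|\zeta|).\tag{5}$$
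This inequality is preserved under products, since $|1-\zeta\zeta'|\le|1-\zeta|+|\zeta||1-\zeta'|$. It also holds on $[0,1]$, which contains the spectrum of $\hat H$. So it holds for every eigenvalue of $Q$.

In the eigenbasis, $\mathcal E$ has weights $L(1-\operatorname{Re}\zeta)\ge L(1-|\zeta|)$. Claim (i) follows from Cauchy–Schwarz. Claim (ii) follows from $|\zeta|\le1$ and $|1-\zeta^n|^2\le2n|1-\zeta|$. Claim (iii) follows from $\sum_{n\ge0}|\zeta^n-\zeta^{n+1}|\le K$. ■

For an integer $M\ge1$, define polynomial substitutes for $\ln t$ and $1/t$:
$$\Phi(t)=-\sum_{j=1}^M\frac{(1-t)^j}j,\qquad F(t)=\Phi'(t)=\sum_{j=0}^{M-1}(1-t)^j.$$
On $[0,1]$, the function $\Phi$ is increasing and concave. Also $F$ is $M^2$-Lipschitz, $0\le F\le M$, and $tF(t)\le1$.

**Proposition 11** *For $s\in(0,1]$ there is $\Lambda(s)$, depending only on $q,M,s$, such that $\|\mathcal L^*F(Q^{sL}u)\|\le\Lambda(s)$ whenever $sL$ is an integer and $u:\mathcal X\to[0,1]$.*

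**Proof** Put $\bar u=Q^{sL}u$ and $g=F(\bar u)$. Then
$$\|\mathcal L^*g\|\le L\|(I-(CT)^*)g\|+L\|(I-\hat H)g\|.$$

The first term is at most $3\big(\sum_dd^2\|g^{=d}\|^2\big)^{1/2}$. We have $1-\bar u=T^{sL}\psi$ for some $[0,1]$-valued $\psi$. The operator $T^{sL}$ resamples each coordinate independently with probability at least $\alpha=1-e^{-s/q^2}$.

For $1\le j<M$, write $(T^{sL}\psi)^j$ as the expected product of $\psi$ over $j$ independent noisy copies of $x$. Condition on the resampled positions and their new values. The product becomes a $[0,1]$-valued function of $x$ that ignores each coordinate resampled in all $j$ copies. So its coefficient at a given character of degree $d$ vanishes outside an event of probability at most $(1-\alpha^M)^d$.

By Cauchy–Schwarz and Parseval, the degree-$d$ part of $(1-\bar u)^j$ has squared norm at most $(1-\alpha^M)^d$. This bounds the first term in terms of $q,M,s$.

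For the second term, let $1-\lambda\in[0,1]$ be an eigenvalue of $H$, and let $\hat h$ be the corresponding eigenvalue of $\hat H$. Then
$$1-\hat h\le\mathbb E\min(1,\lambda Y^2)\le\int_0^1\sqrt{\lambda/t}\,dt=2\sqrt\lambda.$$
If $\lambda\ge L^{-2}$, the event $Y\ge\lceil\lambda^{-1/2}\rceil$ also shows that $1-\hat h\ge(1-1/e)\sqrt\lambda/2\ge\sqrt\lambda/4$. Thus for every $\lambda$,
$$L^2\lambda\,\hat h^{2sL}\le\max\Big(1,\ \sup_{y\ge0}y^2e^{-sy/2}\Big)\le3/s^2.$$
Using the Lipschitz bound on $F$ in the middle step, we obtain
$$L^2\|(I-\hat H)g\|^2\le4L^2\langle g,(I-H)g\rangle\le4M^4L^2\langle\bar u,(I-H)\bar u\rangle\le12M^4/s^2.\qquad■$$

The next proposition is the only place where the low value of the instance is used. It says that a smoothed function rarely jumps across a cheap edge.

**Proposition 12** *Fix $q$ and $s,\eta\in(0,1]$. For every sufficiently large $L$ with $sL$ an integer, there is $\delta>0$, independent of $R$, with the following property. If the instance has value at most $\delta$ and $\varphi=H_0T^{sL}\psi$ with $\psi:\mathcal X\to[0,1]$, then*
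$$L\cdot\Pr[\varphi(z+\xi)-C\varphi(z)>\eta]\le\eta.$$

**Proof** Write $\varphi(z+\xi)-C\varphi(z)=W'+W''$, where the two terms come from the parts of $\varphi$ of degree at most $D$ and greater than $D$. For any real $h$,
$$\mathbb E\big(h(z+\xi)-Ch(z)\big)^2=\|h\|^2-\|Ch\|^2\le\sum_d\frac{4d}L\|h^{=d}\|^2.\tag{6}$$
This also holds with $v$ fixed. Since $\|\varphi^{=d}\|^2\le e^{-2sd/q^2}$, Chebyshev's inequality gives a $D=D(q,s,\eta)$ for which $L\Pr[|W''|>\eta/2]\le\eta/4$.

Call $v$ *bad* if $\mathrm{Inf}^{\le D}_{i}(\varphi(v,\cdot))>\tau$ for some $i=i_v$. Give each vertex $v'$ the list of coordinates $j$ with $\mathrm{Inf}_j^{\le D}\big((T^{sL}\psi)(v',\cdot)\big)\ge\tau/2$. Each list has size at most $2D/\tau$. By convexity of influence, at least a $\tau/2$ fraction of the edges $vv'$ at a bad vertex have $\Pi_{vv'}(i_v)$ in the list of $v'$.

Let each vertex toss a fair coin to choose between $i_v$ and a uniform member of its list, taking any label if its choice is undefined. If a fraction $p$ of the vertices are bad, this labeling satisfies at least a fraction $p\cdot\frac\tau2\cdot\frac14\cdot\frac\tau{2D}$ of the edges in expectation. Hence $p\le16D\delta/\tau^2$.

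Fix a vertex that is not bad. As a function of the independent pairs $(x_i,\xi_i)$, $W'$ has degree at most $D$ and influences at most $4\tau$. By (6), $\mathbb EW'^2\le\min(1,4D/L)$. Choose $\tau$ so that the Fact applies with $t=\eta/2$ and $\gamma=\eta/(4L)$. Averaging over $v$ gives
$$L\Pr[|W'|>\eta/2]\le9^D(4/\eta)^4\,\frac{16D^2}L+\frac\eta4+\frac{16LD\delta}{\tau^2}.$$
The first term is at most $\eta/4$ for large $L$. The last is then at most $\eta/4$ for small $\delta$. ■

Now consider one stage, with a set $S$ of $bN$ cheap edges, and a function $f:\mathcal X\to[0,1]$. A walker earns 0 if it uses $S$, and otherwise earns the value of $f$ at the state in which it leaves the stage. Let $u(z)$ be its expected earnings from the initial state $z$. Conditioning on its first decision gives
$$\mathcal Lu+\mathcal Du=f-u,\qquad\mathcal Du(z)=L\,\mathbb E_{\rm tag}\big[\mathbf 1_S(z,\text{tag})\,(T\hat Hu)(z+\xi)\big].\tag{7}$$
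Here $L\,\mathbb E\mathbf 1_S=b$. Since $0\le u\le1$ and $\mathcal Du\ge0$, equation (7) implies
$$\mathcal E(u)\le1\qquad\text{and}\qquad u\le Qu+1/L\ \text{ pointwise}.\tag{8}$$

**Proposition 13** *For all $q,M,B$ and $\eta>0$ there are $L$ and $\delta>0$, independent of $R$, with the following property. If the instance has value at most $\delta$, then for all $f$ and $S$ as above with $b\le B$,*
$$\mathbb E\Phi(u)\ge\mathbb E\Phi(f)-b-\eta.$$

**Proof** Choose $\gamma\in(0,1)$ with $(3+M+2MB)\gamma\le\eta$, and an integer $p\ge(K^2M^2/\gamma)^2$. Choose reciprocals of integers $\gamma\ge s_1>\dots>s_{p+1}$ successively, so that
$$M^2\sqrt{2Ks_1}\le\gamma,\qquad\Lambda(s_i)\sqrt{2Ks_{i+1}}\le\gamma.$$
These choices do not depend on $L$. Take $L$ divisible by every $1/s_i$, and then $\delta$, so that Proposition 12 holds for each $s_i$ with $\gamma$ in place of $\eta$.

Put $u_i=Q^{s_iL}u$. By (8) and Proposition 10(iii), some $i\le p$ has $\mathcal E(u_i-u_{i+1})\le K^2/p$. Fix this $i$ and put $g=F(u_i)$. Then $\mathcal E(g)\le M^4$ and $\|F(u)-g\|\le\gamma$, by Proposition 10(ii). Concavity of $\Phi$ and (7) give
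$$\mathbb E\Phi(f)-\mathbb E\Phi(u)\le\langle F(u),f-u\rangle\le\langle g,\mathcal Lu\rangle+\langle g,\mathcal Du\rangle+\gamma.\tag{9}$$

Split the first term on the right as
$$\langle g,\mathcal Lu\rangle=\langle g,\mathcal Lu_i\rangle+\langle g,\mathcal L(u_{i+1}-u_i)\rangle+\langle\mathcal L^*g,u-u_{i+1}\rangle.$$
For a stationary step $z\to z'$, concavity gives
$$F(u_i(z))\big(u_i(z)-u_i(z')\big)\le\Phi(u_i(z))-\Phi(u_i(z')).$$
The right side has mean zero, so the first summand is nonpositive. The second is at most $K^2M^2/\sqrt p\le\gamma$, by Proposition 10(i). The third is at most $\Lambda(s_i)\sqrt{2Ks_{i+1}}\le\gamma$, by Propositions 11 and 10(ii). Hence $\langle g,\mathcal Lu\rangle\le2\gamma$.

For the term involving $\mathcal D$, put $\varphi=T\hat HQ^{s_iL-1}u$. The operators commute and $Y\ge1$, so $\varphi$ has the form required by Proposition 12. Also $C\varphi=u_i$, and iterating (8) gives $T\hat Hu\le\varphi+s_i$.

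Let $W=\varphi(z+\xi)-u_i(z)$, so that $W\le\gamma+\mathbf 1[W>\gamma]$. Using $tF(t)\le1$ and $F\le M$,
$$\langle g,\mathcal Du\rangle\le L\,\mathbb E\big[\mathbf 1_S\,F(u_i(z))\,(u_i(z)+W+s_i)\big]\le b+2MB\gamma+ML\Pr[W>\gamma].$$
The last term is at most $M\gamma$. Substituting into (9) proves the claim. ■

**Proof of Proposition 7** Choose $q$ to satisfy the first condition in (4). Choose $M$ so that $\Phi(t)\le\ln t+\varepsilon/2$ on $[e^{-B-2},1]$. Take $L,\delta$ from Proposition 13 with $\eta=\varepsilon/(2q)$, and decrease $\delta$ to satisfy (4). Properties 1–3 were checked above.

For property 4, apply Proposition 13 to the stages in reverse order, starting from $f=1$, for which $\Phi(f)=0$. The final function $u$ is the probability of avoiding all $bN$ edges from a given initial state. By Jensen's inequality,
$$\Phi(\mathbb Eu)\ge\mathbb E\Phi(u)\ge-b-\varepsilon/2.$$
Since $\Phi$ is increasing and $\Phi(e^{-B-2})\le-B-3/2$, we have $\mathbb Eu\ge e^{-B-2}$. The choice of $M$ then gives $\ln\mathbb Eu\ge-b-\varepsilon$. ■
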